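\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\biboptions{authoryear}

\begin{document}\sloppy
\begin{frontmatter}

\title{A sharp rescaling threshold for the convergence of meta-learned attention in hypergraph neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
OMA-HGNN trains a hypergraph neural network on two attention losses per node, weighted by a meta-learned network that reads those losses. Its analysis asserts the rate $O(T^{-1/2})$ for the squared gradients of the meta loss and of the training loss. We replace both bounds by sharp results. First, the meta rate is $\Theta(1/T)$ for the same algorithm and step sizes. Second, the training bound is false in general, but convergence can be restored for every smooth weighting network by multiplying the two weights of each node by a common factor in $[1,\Gamma]$. This preserves the learned attention ratios and gives the faster rate $O(1/T)$ with full batches. It works if and only if $\Gamma\ge\Gamma^*$, where $\Gamma^*$ is given by an explicit line integral of the network. For smaller $\Gamma$, two nodes suffice to defeat every choice of factors. Third, for every $\Gamma$ we determine the worst-case limiting training error, including its constant, and give a method that attains it. The case $\Gamma=1$ is the original algorithm. No convexity is assumed.
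\end{abstract}

\end{frontmatter}

\section{Introduction}

Hypergraph neural networks (HGNNs) classify nodes by passing messages through hyperedges. The attention paid to a hyperedge can be based on structural similarity (SS) or on feature similarity (FS). The OMA-HGNN model of \citet{yang} uses both. Each training node has an SS loss and an FS loss, and a multi-task Meta-Weight-Net (MT-MWN) maps this pair to weights $(\alpha_i,\beta_i)$. The HGNN, called the external model, descends along the weighted gradients. The MT-MWN, called the internal model, is trained through a one-step look-ahead. The main theoretical result of that paper, its Theorems 1 and 2, states that the smallest expected squared gradient over $T$ iterations is $O(T^{-1/2})$, for the meta loss and for the training loss.

On one hand, the meta bound is not sharp, because the meta gradient contains the external step size as a factor. On the other hand, the training bound meets an obstruction. The weights depend on the losses but are held fixed when the gradient is taken. With one loss per sample, the resulting direction is still the gradient of some function. With two losses it usually is not, and the descent inequality in the original proof does not apply.

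The purpose of the internal model is to learn the ratio $\alpha_i:\beta_i$. We therefore ask whether convergence can be obtained while keeping all these ratios, and how much the total weights of the nodes must change. Our contributions are as follows.

\begin{itemize}
\item We improve the meta bound to $O(1/T)$, at every iterate and on every sample path, under fewer assumptions. We show that this order is exact (Theorem~\ref{th1}).

\item We prove that every smooth MT-MWN becomes convergent after a ratio-preserving rescaling, and we find the least range $[1,\Gamma^*]$ of factors that suffices (Theorem~\ref{th2}). This is our main result. With full batches, the number of iterations needed for squared training gradient $\epsilon$ is $O(1/\epsilon)$, in place of the asserted $O(1/\epsilon^2)$. The unmodified algorithm converges for all losses exactly when $\Gamma^*=1$.

\item Below the threshold we compute the exact worst-case error floor (Theorem~\ref{th3}). It does not depend on the sampling noise, and no other choice of factors or of external updates can lower it.
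\end{itemize}

Section~\ref{s2} discusses earlier work and Section~\ref{s3} fixes the setting. Section~\ref{s4} gives the method and the theorems. Section~\ref{s5} works out examples, and Section~\ref{s6} concludes. The proofs are in the appendices.

\section{Related works}\label{s2}

\subsection{Meta-learning for sample weighting}
One-step reweighting is due to \citet{ren}. MW-Net \citep{shu19} and CMW-Net \citep{shu23} learn the weight as a function of one loss and state $O(T^{-1/2})$ bounds, which \citet{yang} adapt to two losses. That the meta gradient scales with the external step size has been noted before, for example by \citet[Proposition 3]{du26}. The upper bound in Theorem~\ref{th1} is an elementary consequence of this fact. \citet{zhou} give sharp results for single-loop bilevel methods, including the error of one-step differentiation. They require a strongly convex inner objective, whereas our inner update need not have an objective at all.

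\subsection{Loss-dependent weights and non-conservative updates}
Integrating a scalar weight function to obtain a latent objective is known from self-paced learning \citep{meng}. \citet{du18} observed that adaptive weighting of two losses can give a non-conservative field, and \citet{sol} show that circulation obstructs certain regret bounds for online gradient descent.

The closest quantitative result that we know is by \citet[Corollary 1]{liwai}, in the broader setting of nonconvex learning with decision-dependent distributions. For sensitivity $\varepsilon$ and noise level $\sigma$, they bound the squared gradient by $O(T^{-1/2})+O(\sigma\varepsilon+\varepsilon^2)$. For meta-learned weights, our floor is exact and independent of $\sigma$. It can vanish at arbitrarily large sensitivity, and rescaling always removes it.

\subsection{Origin of the tools}
The existence of integrating factors in the plane, and its failure in dimension three, are classical; see \citet{sam} for the parallel question in utility theory. The minimum-norm direction is borrowed from multi-objective optimization \citep{des}. Lemma~\ref{le2} adapts Ma\~n\'e's action potential and the smoothing of subsolutions in weak KAM theory \citep{ci,fs}. Lemma~\ref{le3} follows the usual analysis of nonconvex stochastic gradient descent \citep{gl}. We prove the versions that we use.

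\section{Preliminaries}\label{s3}

\subsection{Two attention losses and the MT-MWN}
Let $w$ and $\Theta$ be the external and internal parameters. Training node $i\in\{1,\dots,n\}$ has the SS and FS losses $L_i(w)=(L_i^1(w),L_i^2(w))$. Its overlap level assigns it to a task $k(i)\in\{1,\dots,K\}$, and $\pi_k>0$ is the fraction of nodes in task $k$. Head $k$ of the MT-MWN maps a loss pair $u=(u_1,u_2)$ to
\[
\V_k(u;\Theta)=(\alpha(u;\Theta),\beta(u;\Theta)).
\]
We call the network \emph{complementary} if $\alpha+\beta=1$. \citet{yang} assume this in their proofs; we assume it only where stated. The meta loss $\mathcal L^{\rm meta}$ is the mean, over the validation nodes, of the sum of their two losses.

Put $(\alpha_i,\beta_i)=\V_{k(i)}(L_i(w);\Theta)$. For $\Gamma\ge1$ and factors $\mu\in[1,\Gamma]^n$, define
\begin{equation}\label{eq:g}
g^\mu(w;\Theta)=\frac1n\sum_{i=1}^n\mu_i\left(\alpha_i\nabla L_i^1(w)+\beta_i\nabla L_i^2(w)\right).
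\end{equation}
The same average over a mini-batch $B$ is $g_B^\mu$. For $\mu=(1,\dots,1)$, Eq.~\eqref{eq:g} is the vector denoted $\nabla\mathcal L^{\rm train}$ in the proofs of \citet{yang}, divided by $n$. This normalization only rescales a step size. Since $\mu_i\ge1$, the vector $g^\mu$ cannot be made small by shrinking weights.

\subsection{Assumptions}
Unmarked norms are Euclidean.
\begin{itemize}
\item[(A1)] Every training and validation loss is nonnegative and has an $M$-Lipschitz gradient of norm at most $\rho$.
\item[(A2)] Each $\V_k$ is a $C^2$ function of $u\in\R^2$ and $\Theta$, with values in $(0,1]^2$, and
\[
\|\V_k(u;\Theta)-\V_k(u';\Theta')\|_1\le\delta\left(\|u-u'\|_\infty+\|\Theta-\Theta'\|\right).
\]
\item[(A3)] At all iterates, $L_i(w^{(t)})\in Q:=[0,R]^2$ for every $i$, and $\Theta^{(t)}\in\K$. The number $R>0$ and the compact convex set $\K$ do not depend on $T$.
\end{itemize}
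(A1) and (A2) are the hypotheses of \citet{yang}, with the regularity of the network read in all its arguments. A sigmoid output gives positivity. Their proof of the training bound also assumes bounded average losses along the run, which gives the first half of (A3). The second half is automatic for the schedules used below (see Eq.~\eqref{eq:move}).

\section{The proposed method}\label{s4}

\subsection{Neutral curves and the threshold}

Fix $k$ and $\Theta$. The \emph{neutral curve} through $(c,c)$ is the solution $s\mapsto z(s,c)$ of
\begin{equation}\label{eq:leaf}
\partial_s z=\frac{(\beta,-\alpha)}{\alpha+\beta}(z),\qquad z(0,c)=(c,c).
\end{equation}
Along it, the weighted changes of the two losses cancel. Let $I(c)=\{s:z(s,c)\in Q\}$, and define
\begin{equation}\label{eq:thr}
\log\Gamma_k^*(\Theta)=\max_{c\in[0,R]}\ \max_{s,s'\in I(c)}
\int_{s'}^{s}\frac{\partial_1\beta-\partial_2\alpha}{\alpha+\beta}\big(z(\tau,c)\big)\,d\tau .
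\end{equation}
The \emph{threshold} of the network is
\[
\Gamma^*=\max_k\sup_{\Theta\in\K}\Gamma_k^*(\Theta).
\]
It involves neither the hypergraph nor the classifier. Since $z_1-z_2=s$, we have $I(c)\subseteq[-R,R]$, so $\Gamma^*$ is finite. For a complementary network the integrand is $-(\partial_1\alpha+\partial_2\alpha)$, which has modulus at most $\delta/2$. Hence in that case
\begin{equation}\label{eq:univ}
\Gamma^*\le e^{\delta R}\quad\text{for every }\K.
\end{equation}

To describe what happens below the threshold, let $\gamma$ range over the nonconstant closed Lipschitz curves in $Q$. Write $|\gamma|=\int\|\gamma'\|_\infty$ and $\omega=\V_k(\gamma;\Theta)\cdot\gamma'$. With $x_+=\max\{x,0\}$, set
\begin{equation}\label{eq:kappa}
\kappa_k(\Theta)=\sup_\gamma\frac{\left(\int\min\{\omega,\Gamma\omega\}\right)_+}{|\gamma|},
\qquad
\kappa_\Gamma=\sup_{\Theta\in\K}\sum_k\pi_k\kappa_k(\Theta).
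\end{equation}
We have $\kappa_k\le1$, because $\min\{\omega,\Gamma\omega\}\le\omega$ and subtracting $(\frac12,\frac12)$ from $\V_k$ does not change $\int\omega$.

\subsection{Optimization procedure}

At iteration $t$ we choose the factors by one of two rules.

\textbf{Minimum-norm rule.} Take any minimizer $\mu^{(t)}$ of $\|g^\mu(w^{(t)};\Theta^{(t)})\|$ over $[1,\Gamma]^n$.

\textbf{Local rule}, for $\Gamma\ge\Gamma^*$. Let $J(s,c)=\V_k(z(s,c))\cdot\partial_cz(s,c)$, computed for $k=k(i)$ and $\Theta=\Theta^{(t)}$. Write $L_i(w^{(t)})=z(s,c)$ and take
\begin{equation}\label{eq:local}
\mu_i^{(t)}=\frac{\max_{s'\in I(c)}J(s',c)}{J(s,c)}.
\end{equation}
By Lemma~\ref{le1}, this is well defined and lies in $[1,\Gamma^*]$. It uses only the two losses of node $i$, so it has to be computed only for the sampled nodes.

We then perform the three steps of \citet{yang} with $\mu^{(t)}$ held fixed. For $\Gamma=1$, Algorithm~\ref{alg} is their algorithm.

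\begin{algorithm}[ht]
\caption{OMA-HGNN with ratio-preserving rescaling}\label{alg}
\begin{algorithmic}[1]
\Require $w^{(1)}$, $\Theta^{(1)}$, $\Gamma\ge1$, positive step sizes $\lambda_1^{(t)},\lambda_2^{(t)}$.
\For{$t=1,\dots,T$}
\State Choose $\mu=\mu^{(t)}$. Draw a fresh uniform training batch $B_t$, and a validation batch with mean loss $\mathcal L_t^{\rm meta}$. Full batches are allowed.
\State Step 1: $\hat w^{(t)}(\Theta)=w^{(t)}-\lambda_1^{(t)}g^\mu_{B_t}(w^{(t)};\Theta)$.
\State Step 2: $\Theta^{(t+1)}=\Theta^{(t)}-\lambda_2^{(t)}\nabla_\Theta\mathcal L_t^{\rm meta}(\hat w^{(t)}(\Theta))\big|_{\Theta^{(t)}}$.
\State Step 3: $w^{(t+1)}=\hat w^{(t)}(\Theta^{(t+1)})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

The meta gradient and the training gradient at iteration $t$ are
\[
h_t=\nabla_\Theta\mathcal L^{\rm meta}(\hat w^{(t)}(\Theta))\big|_{\Theta^{(t)}},
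\qquad d_t=g^{\mu^{(t)}}(w^{(t)};\Theta^{(t)}).
\]
Let $\hat d_t$ be the mini-batch version of $d_t$, and let $\sigma^2$ bound its conditional variance. One may always take $\sigma=2\Gamma\rho$, and $\sigma=0$ for full batches. With sums over $1\le t\le T$, put
\[
S_T=\sum\lambda_1^{(t)},\qquad W_T=\sum(\lambda_1^{(t)})^2,\qquad P_T=\sum\lambda_1^{(t)}\lambda_2^{(t)},
\]
\[
\mathcal E_T=\frac1{S_T}\sum\lambda_1^{(t)}\,\E\|d_t\|^2\ \ge\ \min_{t\le T}\E\|d_t\|^2 .
\]
The \emph{original schedule} is $\lambda_j^{(t)}=c_j/\sqrt T$. It has $S_T=c_1\sqrt T$, $W_T=c_1^2$ and $P_T=c_1c_2$. Proposition~\ref{pr1} gives
\begin{equation}\label{eq:move}
\|\Theta^{(t)}-\Theta^{(1)}\|\le2\Gamma\rho^2\delta P_T\qquad(t\le T+1),
\end{equation}
so $\K$ can be taken to be a ball whenever $P_T$ is bounded.

\begin{theorem}[Meta loss]\label{th1}
\textup{(a)} Under (A1) and (A2), every run satisfies
\[
\|h_t\|^2\le4\Gamma^2\rho^4\delta^2(\lambda_1^{(t)})^2\quad\text{for all }t.
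\]
For the original schedule this is $O(1/T)$. Only the bounds on first derivatives are used.

\textup{(b)} Let $\Gamma=1$. There is an instance with convex losses, satisfying (A1) and (A2), in which every point with $\|d_t\|\le1/10$ has $\|h_t\|\ge\lambda_1^{(t)}/2$, for full batches and $\lambda_1^{(t)}\le1/2$. If also $\lambda_2^{(t)}\le1/50$, a suitably initialized run visits only such points. Thus the worst-case order of $\min_t\E\|h_t\|^2$ under the original schedule is $\Theta(1/T)$. (Proof: see \ref{ap:th1}.)
\end{theorem}

Part (b) shows that the decay of the meta gradient comes from the step size. In general, no method can make both $d_t$ and $h_t/\lambda_1^{(t)}$ small for the original weights.

Below, $C$ and $\bar\lambda$ denote positive constants that depend only on $M,\rho,\Gamma,R,\K$ and the network. They do not depend on $T$, on $n$, or on the dimension of $w$.

\begin{theorem}[Training loss: the threshold]\label{th2}
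Let the network satisfy (A2).

\textup{(a)} Let $\Gamma\ge\Gamma^*$ and assume (A1) and (A3). There is $\bar\lambda\in(0,1]$ such that, for either rule and all step sizes $\lambda_1^{(t)}\le\bar\lambda$,
\begin{equation}\label{eq:main}
\mathcal E_T\le C\,\frac{1+P_T+\sigma^2W_T}{S_T}.
\end{equation}

\textup{(b)} Let $\Gamma<\Gamma^*$. Choose $k$ and $\Theta^\circ\in\K$ with $\Gamma<\Gamma_k^*(\Theta^\circ)$, and suppose that task $k$ has at least two nodes. For all $M,\rho,\bar P>0$ there are training losses $L_i:\R\to Q$ satisfying (A1), and $g_0,r>0$, such that
\[
g^\mu(w;\Theta)\ge g_0\quad\text{for all }w\in\R,\ \mu\in[1,\Gamma]^n,\ \|\Theta-\Theta^\circ\|\le r.
\]
Every run with $\Theta^{(1)}=\Theta^\circ$ and $P_T\le\bar P$ stays in this ball, for all validation losses satisfying (A1) and however the factors are chosen. (Proof: see \ref{ap:th2}.)
\end{theorem}

\begin{corollary}\label{co}
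Assume (A1)--(A3).

\textup{(a)} Let $\Gamma\ge\Gamma^*$; for a complementary network $\Gamma=e^{\delta R}$ will do. With full batches, $\lambda_1^{(t)}=\bar\lambda(T-t+1)/T$ and $\lambda_2^{(t)}=c_2/T$,
\[
\min_{t\le T}\|h_t\|^2=O(T^{-2}),\qquad\min_{t\le T}\|d_t\|^2=O(T^{-1}).
\]
With mini-batches and the original schedule, $\min_t\E\|h_t\|^2=O(T^{-1})$ and $\min_t\E\|d_t\|^2=O(T^{-1/2})$.

\textup{(b)} Suppose that every task has at least two nodes. Under the original schedule, the unmodified algorithm has $\min_t\E\|d_t\|^2\to0$ for all admissible losses and initial points if and only if every head satisfies $\partial_1\beta=\partial_2\alpha$ on $Q\times\K$. For a complementary network, this means that $\alpha$ depends on the losses only through $u_1-u_2$.
\end{corollary}

The first schedule in (a) has $P_T=\Theta(1)$, as the original one does, so the faster rate is not obtained by freezing the internal model. As in \citet{yang}, the two minima may occur at different iterations.

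\begin{theorem}[Training loss: the exact floor]\label{th3}
Let $\Gamma\ge1$ be arbitrary, and let the network satisfy (A2).

\textup{(a)} Assume (A1), (A3) and $\lambda_1^{(t)}\le1$. With the minimum-norm rule, for every $\epsilon\in(0,1]$,
\[
\mathcal E_T\le\rho^2(\kappa_\Gamma+2\epsilon)^2+C\,\frac{1+P_T+W_T}{\epsilon S_T}.
\]
Under the original schedule, $\mathcal E_T\le\rho^2\kappa_\Gamma^2+O(T^{-1/4})$.

\textup{(b)} For every $\epsilon>0$ there are $M$ and $\Theta^\circ\in\K$ with the following property. For all large $n$ with task proportions $(\pi_k)$, some losses $L_i:\R\to Q$ satisfy (A1) and
\[
g^\mu(w;\Theta^\circ)\ge\rho(\kappa_\Gamma-\epsilon)\quad\text{for all }w\in\R,\ \mu\in[1,\Gamma]^n .
\]

Consequently, for the minimum-norm rule and the original schedule,
\begin{equation}\label{eq:floor}
\sup\ \limsup_{T\to\infty}\ \min_{t\le T}\E\|d_t\|^2=\rho^2\kappa_\Gamma^2 .
\end{equation}
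The supremum is over $n$, $M$, the losses and the initial points, subject to (A1) and (A3), with $\rho,R,\K,(\pi_k)$ and the network fixed. (Proof: see \ref{ap:th3}.)
\end{theorem}

\citet{yang} state their training bound at $\hat w^{(t)}(\Theta^{(t)})$ and argue at $w^{(t)}$. Our results hold at both points. The lower bounds hold for all $w$. For the upper bounds, $g^\mu$ is $\Gamma(2M+\delta\rho^2)$-Lipschitz in $w$, so its two values differ by at most $C\lambda_1^{(t)}\|\hat d_t\|$. This changes only the constants $C$.

\subsection{Time complexity analysis}

The minimum-norm rule needs the $n$ node gradients, their Gram matrix, and a convex quadratic program on a box in $\R^n$. It is suited to full batches. The local rule needs one planar curve \eqref{eq:leaf} and one integral along it for each sampled node. These involve only the MT-MWN, so the rule adds no message passing. Our bounds count iterations and assume that these subproblems are solved exactly. For $\Gamma=1$ there is no additional work.

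\section{Examples}\label{s5}

\subsection{One sigmoid neuron}
Let $\varsigma$ be the logistic function, and let every head be
\[
\alpha=\varsigma\big(\delta(u_1+u_2-R+\theta)\big),\qquad\beta=1-\alpha .
\]
This network satisfies (A2) and has a bounded Hessian. At $\theta=0$, the line $u_1+u_2=R$ is a neutral curve with $I(R/2)=[-R,R]$, and the integrand in Eq.~\eqref{eq:thr} equals $-\delta/2$ on it. Hence $\Gamma_k^*(0)=e^{\delta R}$. So the bound \eqref{eq:univ} is attained, and its exponential form is unavoidable. Theorem~\ref{th2}(b) with $\Gamma=1$ now gives a counterexample to Theorem 2 of \citet{yang} under its stated hypotheses.

The failure can be almost as large as possible. Let $\Gamma=1$, and take the loop with successive vertices $(b,R)$, $(R,b)$, $(R-b,0)$, $(0,R-b)$. It has length $2R$. The two sides parallel to $(1,1)$ cancel, and each other side contributes $(R-b)\tanh(\delta b/2)$. Therefore
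\[
\kappa_k(0)\ge(1-b/R)\tanh(\delta b/2).
\]
With $b=\sqrt{R/\delta}$, this tends to $1$ as $\delta R\to\infty$. The floor then approaches $\rho^2$, the trivial bound on $\|d_t\|^2$ for a complementary network.

\subsection{The order $1/S_T$ is attained}
Let $f:\R\to[0,2]$ be smooth, with bounded derivatives and $f'=-1$ on $[0,1]$. Take a complementary network, any schedule with $S_T\ge1$, and $L_i^1=L_i^2=f(w/\sqrt{S_T})$ for all $i$. Started at $w^{(1)}=0$, the minimum-norm rule chooses all factors equal to $1$, and the iterates stay in $[0,\sqrt{S_T}]$. Hence $\|d_t\|^2=1/S_T$ for all $t\le T$, and the leading term of Eq.~\eqref{eq:main} cannot be improved.

\subsection{Three attention mechanisms}
Finiteness of the threshold is special to two losses. With indices modulo $3$, give every node the losses $L^j(w)=1+\cos(w+2\pi j/3)$ and the weights $\operatorname{softmax}\big((L^{j+1}-L^{j-1})_j\big)$. The vector $v=((L^j)'(w))_j$ is nonzero and has mean zero, and $L^{j+1}-L^{j-1}=\sqrt3\,v_j$. The weighted gradient of each node is thus $\operatorname{softmax}(\sqrt3\,v)\cdot v$. It is positive, because larger entries get larger weights, and it is periodic in $w$. No factors $\mu_i\ge1$ can bring the average close to zero.

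\section{Conclusion}\label{s6}

We have determined the exact meta rate of OMA-HGNN, the least ratio-preserving rescaling that makes its training gradient converge, and the exact error floor when less rescaling is allowed. A complementary MT-MWN that reads only the difference of the two losses needs no rescaling. Any other smooth network can be corrected by Eq.~\eqref{eq:local}.

Our results concern the one-step criteria of \citet{yang}, and do not assert stationarity of the exact bilevel objective. With mini-batches we obtain their training exponent $1/2$, under the necessary and sufficient condition, and do not improve it. The lower bounds range over all losses allowed by the hypotheses. We do not claim that these losses arise from a particular hypergraph dataset.

\appendix

\section{Proposition 1}

Throughout the appendices, loss pairs are measured in $\|\cdot\|_\infty$, and weights and $u$-gradients in $\|\cdot\|_1$. By (A1), $\|DL_i(w)^{\top}a\|\le\rho\|a\|_1$ for all $a\in\R^2$.

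\begin{proposition}\label{pr1}
Assume (A1) and (A2). For every batch $B$ and $\mu\in[1,\Gamma]^n$, the vector $g_B^\mu$ has norm at most $2\Gamma\rho$ and is $\Gamma\rho\delta$-Lipschitz in $\Theta$. If the training gradients have norm at most $\rho'\le\rho$, then
\[
\|h_t\|\le2\Gamma\rho\rho'\delta\lambda_1^{(t)},\qquad
\|\Theta^{(t+1)}-\Theta^{(t)}\|\le2\Gamma\rho\rho'\delta\lambda_1^{(t)}\lambda_2^{(t)}.
\]
\end{proposition}

\begin{proof}
The vector $g_B^\mu$ is an average of terms $\mu_iDL_i^\top\V_{k(i)}$, so the first claims follow from (A2). In the same way, the Jacobian of $\Theta\mapsto\hat w^{(t)}(\Theta)$ has norm at most $\Gamma\rho'\delta\lambda_1^{(t)}$. The gradients of $\mathcal L^{\rm meta}$ and $\mathcal L_t^{\rm meta}$ have norm at most $2\rho$. The chain rule gives both inequalities.
\end{proof}

\section{Lemma 1}

Call $\Psi:Q\times\K\to\R$ \emph{$N$-regular} if $|\Psi|\le N$, $\|\nabla_u\Psi\|_1\le N$, $\Psi$ is $N$-Lipschitz in $\Theta$, and $\nabla_u\Psi$ is $N$-Lipschitz in $u$.

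\begin{lemma}\label{le1}
Assume (A2) and fix $k$.

\textup{(a)} For each $\Theta$, the map $(s,c)\mapsto z(s,c)$ is a $C^2$ diffeomorphism of $\R^2$. In these coordinates $\V_k\cdot du=J\,dc$ with $J>0$, and
\begin{equation}\label{eq:ratio}
\Gamma_k^*(\Theta)=\max_{c\in[0,R]}\ \max_{s,s'\in I(c)}\frac{J(s,c)}{J(s',c)}.
\end{equation}

\textup{(b)} For some $N$ there is an $N$-regular $\Psi_k$ with $\nabla_u\Psi_k=\mu^\circ\V_k$, where $\mu^\circ(u;\Theta)\in[1,\Gamma^*]$ is the factor in Eq.~\eqref{eq:local}.
\end{lemma}

\begin{proof}
(a) The field in Eq.~\eqref{eq:leaf} is bounded and $C^2$. Its flow therefore exists for all times and is $C^2$ in time, initial point and $\Theta$. Along the flow, $u_1-u_2$ increases at unit speed. Flowing from $u$ for time $u_2-u_1$ leads to a diagonal point $(c(u),c(u))$. Thus $u\mapsto(u_1-u_2,c(u))$ is the inverse of $z$, and it is $C^2$ in $(u,\Theta)$.

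Since $z_1-z_2=s$, we have $\partial_cz=(j,j)$ for a scalar $j$, and $\det(\partial_sz,\partial_cz)=j$. This determinant never vanishes and equals $1$ at $s=0$. Hence $J=(\alpha+\beta)j>0$. Also $\V_k\cdot\partial_sz=0$, which gives $\V_k\cdot du=J\,dc$. Finally,
\[
\partial_sJ=\partial_s(\V_k\cdot\partial_cz)-\partial_c(\V_k\cdot\partial_sz)=(\partial_1\beta-\partial_2\alpha)\,j .
\]
So the integrand in Eq.~\eqref{eq:thr} is $\partial_s\log J$, and Eq.~\eqref{eq:ratio} follows.

(b) The coordinate $z_1$ increases strictly in $s$, and $z_2$ decreases strictly. Hence $c(u)$ lies between $u_1$ and $u_2$, and $c(u)\in[0,R]$ on $Q$. For $c\in[0,R]$, the set $I(c)$ is an interval $[s_-,s_+]$ containing $0$.

We claim that $s_\pm$ are Lipschitz in $(c,\Theta)\in[0,R]\times\K$. The endpoint $s_+$ is the zero in $[0,R]$ of
\[
s\mapsto\max\{z_1(s,c)-R,\ -z_2(s,c)\}.
\]
This function is nonpositive at $0$ and nonnegative at $R$. By compactness and positivity of the weights, it increases with slope bounded below by a positive constant, uniformly in $(c,\Theta)$. It is also uniformly Lipschitz in $(c,\Theta)$. Its zero is therefore Lipschitz. The same argument applies to $s_-$, using $\max\{-z_1,z_2-R\}$ on $[-R,0]$.

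It follows that
\[
J^+(c;\Theta):=\max_{s\in I(c)}J(s,c)=\max_{0\le\tau\le1}J\big(s_-+\tau(s_+-s_-),c\big)
\]
is Lipschitz on $[0,R]\times\K$. Define
\[
\Psi_k(u;\Theta)=\int_0^{c(u;\Theta)}J^+(c';\Theta)\,dc'.
\]
Then $\nabla_u\Psi_k=J^+\nabla_uc=(J^+/J)\V_k$, and $1\le J^+/J\le\Gamma^*$ by Eq.~\eqref{eq:ratio}. Regularity holds because $J^+$ is Lipschitz, $c$ is $C^2$, and $Q\times\K$ is compact and convex.
\end{proof}

\section{Lemma 2}

\begin{lemma}\label{le2}
Assume (A2), and fix $k$, $\Gamma\ge1$ and $\epsilon\in(0,1]$. There is a $(C/\epsilon)$-regular $\Psi_k$ such that, at every point of $Q\times\K$,
\[
\min_{1\le\nu\le\Gamma}\|\nabla_u\Psi_k-\nu\V_k\|_1\le\kappa_k(\Theta)+2\epsilon .
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_k(\Theta)\le1$, and put
\[
p(u,v)=\max_{1\le\nu\le\Gamma}\nu\,\V_k(u;\Theta)\cdot v,\qquad A(\gamma)=\int p(\gamma,\gamma').
\]
Then $|p(u,v)|\le2\Gamma\|v\|_\infty$, and $p$ is $\Gamma\delta\|v\|_\infty$-Lipschitz in $u$ and in $\Theta$. Likewise, Eq.~\eqref{eq:kappa} shows that $\kappa$ is $\Gamma\delta$-Lipschitz in $\Theta$. Applying Eq.~\eqref{eq:kappa} to the reversed curve gives
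\begin{equation}\label{eq:loop}
A(\gamma)+\kappa|\gamma|\ge0\quad\text{for every closed curve }\gamma\text{ in }Q.
\end{equation}
Let $\psi(u;\Theta)$ be the infimum of the cost $A(\gamma)+(\kappa+\epsilon)|\gamma|$ over Lipschitz paths in $Q$ from $0$ to $u$.

\emph{Dependence on $\Theta$.} The straight path costs at most $4\Gamma R$. Closing an arbitrary path by a segment and using Eq.~\eqref{eq:loop} shows that it costs at least $\epsilon|\gamma|-3\Gamma R$. Hence $|\psi|\le4\Gamma R$, and for all $\Theta$ the infimum can be restricted to paths with $|\gamma|\le7\Gamma R/\epsilon$. The cost of a path is $2\Gamma\delta|\gamma|$-Lipschitz in $\Theta$. So $\psi$ is $(14\Gamma^2\delta R/\epsilon)$-Lipschitz in $\Theta$.

\emph{Dependence on $u$.} Appending a segment to a path gives, for $u,u+v\in Q$,
\[
\psi(u+v)-\psi(u)\le\int_0^1p(u+\tau v,v)\,d\tau+(\kappa+\epsilon)\|v\|_\infty .
\]
Thus $\psi$ is $4\Gamma$-Lipschitz in $u$. At almost every $u$ it is differentiable, and
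\begin{equation}\label{eq:sub}
\nabla\psi(u)\cdot v\le p(u,v)+(\kappa+\epsilon)\|v\|_\infty\quad\text{for all }v .
\end{equation}

\emph{Smoothing.} Let $r=\epsilon/(2+\Gamma\delta R)\le1/2$, let $Z$ be uniform on $Q$, and set
\[
\Psi_k(u;\Theta)=(1-r)^{-1}\,\E\,\psi\big((1-r)u+rZ;\Theta\big).
\]
Then $\nabla_u\Psi_k(u)$ is the mean of $\nabla\psi$ over the square $(1-r)u+rQ$. This square lies in $Q$, contains $u$, and has side $rR$. The squares of $u$ and $u'$ have a symmetric difference of area at most $4rR\|u-u'\|_\infty$. Hence $\nabla_u\Psi_k$ is $16\Gamma/(rR)$-Lipschitz, and $\Psi_k$ is $(C/\epsilon)$-regular.

Averaging Eq.~\eqref{eq:sub} over the square and using $\Gamma\delta rR\le\epsilon$, we obtain
\[
\nabla_u\Psi_k(u)\cdot v\le p(u,v)+(\kappa+2\epsilon)\|v\|_\infty\quad\text{for all }v .
\]
The right side is the support function of the compact convex set
\[
\{\nu\V_k(u;\Theta)+a:\ 1\le\nu\le\Gamma,\ \|a\|_1\le\kappa+2\epsilon\}.
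\]
Therefore $\nabla_u\Psi_k(u)$ belongs to this set.
\end{proof}

\section{Lemma 3}

\begin{lemma}\label{le3}
Assume (A1)--(A3) and $\lambda_1^{(t)}\le1$. Let $\Psi_1,\dots,\Psi_K$ be $N$-regular, and suppose that on $Q\times\K$
\[
\min_{1\le\nu\le\Gamma}\|\nabla_u\Psi_k-\nu\V_k\|_1\le b_k(\Theta),\qquad\sum_k\pi_kb_k(\Theta)\le b .
\]
Put $\Lambda=M+\rho^2$. Under the minimum-norm rule,
\begin{equation}\label{eq:desc}
\mathcal E_T\le\rho^2b^2+\frac N{S_T}\Big(4+CP_T+\Lambda\sum_{t=1}^T(\lambda_1^{(t)})^2\,\E\|\hat d_t\|^2\Big),
\end{equation}
with $C$ independent of $N$. The same holds under the local rule, with $b=0$ and the functions of Lemma~\ref{le1}.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_1^{(t)}$ and $\Delta=w^{(t+1)}-w^{(t)}$, and define
\begin{align*}
\Phi_t&=\frac1n\sum_i\Psi_{k(i)}\big(L_i(w^{(t)});\Theta^{(t)}\big),\\
q_t&=\frac1n\sum_iDL_i(w^{(t)})^\top\nabla_u\Psi_{k(i)}\big(L_i(w^{(t)});\Theta^{(t)}\big).
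\end{align*}
Then $|\Phi_t|\le N$ and $\|q_t\|\le\rho N$.

The increment $L_i(w^{(t+1)})-L_i(w^{(t)})$ has norm at most $\rho\|\Delta\|$, and it differs from $DL_i(w^{(t)})\Delta$ by at most $M\|\Delta\|^2/2$. Both loss pairs lie in the convex set $Q$. Taylor's inequality on the segment between them, followed by the Lipschitz bound in $\Theta$, gives
\[
\Phi_{t+1}\le\Phi_t+\langle q_t,\Delta\rangle+\tfrac12N\Lambda\|\Delta\|^2+N\|\Theta^{(t+1)}-\Theta^{(t)}\|.
\]
By Proposition~\ref{pr1}, $\Delta=-\lambda(\hat d_t+r_t)$ with $\|r_t\|\le\Gamma\rho\delta\|\Theta^{(t+1)}-\Theta^{(t)}\|$. Both $\hat d_t$ and $\hat d_t+r_t$ have norm at most $2\Gamma\rho$, so $\|\hat d_t+r_t\|^2\le\|\hat d_t\|^2+4\Gamma\rho\|r_t\|$. Using $\lambda\le1$ and Proposition~\ref{pr1} again, we get
\begin{equation}\label{eq:step}
\Phi_{t+1}\le\Phi_t-\lambda\langle q_t,\hat d_t\rangle+\tfrac12N\Lambda\lambda^2\|\hat d_t\|^2+CN\lambda\lambda_2^{(t)}.
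\end{equation}
This holds on every sample path, so it allows for the dependence of $\Theta^{(t+1)}$ on $B_t$.

By hypothesis, there is $\nu\in[1,\Gamma]^n$ with $\|q_t-g^\nu(w^{(t)};\Theta^{(t)})\|\le\rho b$. Under the minimum-norm rule, $d_t$ is the point of least norm in a convex set containing $g^\nu$, so $\langle g^\nu,d_t\rangle\ge\|d_t\|^2$. Under the local rule, $q_t=d_t$. In both cases
\[
\langle q_t,d_t\rangle\ge\|d_t\|^2-\rho b\|d_t\|\ge\tfrac12\big(\|d_t\|^2-\rho^2b^2\big).
\]
The vectors $q_t$ and $\mu^{(t)}$ are determined before $B_t$ is drawn, and $\hat d_t$ has conditional mean $d_t$. Take expectations in Eq.~\eqref{eq:step}, sum over $t$, and multiply by $2/S_T$ to obtain Eq.~\eqref{eq:desc}.
\end{proof}

\section{Proof for Theorem \ref{th1}}\label{ap:th1}

\begin{proof}
Part (a) is contained in Proposition~\ref{pr1}.

For (b), let $w=(x,y)\in\R^2\times\R^2$ and $\Theta=\theta\in\R$. Write $e=(\cos\theta,\sin\theta)$ and $x^\perp=(-x_2,x_1)$. Let $H(x)=\|x\|^2/2$ for $\|x\|\le10$, and $H(x)=10\|x\|-50$ otherwise. Take two nodes $i=1,2$ in different tasks, with
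\begin{gather*}
\alpha_i=\tfrac12+\tfrac14e_i,\qquad\beta_i=1-\alpha_i,\\
L_i^{1},L_i^2=H(x)+2H(y)\mp4(x_i+2y_i)+24 .
\end{gather*}
Take one validation node with both losses equal to $H(y+x^\perp)/2$. All losses are convex, and (A1) and (A2) hold. The training gradient is
\[
g=\big(\nabla H(x)-e,\ 2(\nabla H(y)-e)\big).
\]

Suppose that $\|g\|\le1/10$. Then $x$ and $y$ lie in the quadratic region of $H$, with $\|x-e\|\le1/10$ and $\|y-e\|\le1/20$. For $\lambda_1\le1/2$, the look-ahead point $(\hat x,\hat y)$ obeys the same bounds. Its derivative in $\theta$ is $\lambda_1(e^\perp,2e^\perp)$. Hence the meta gradient is
\[
h=\lambda_1\langle\hat y+\hat x^\perp,\ 2e^\perp-e\rangle .
\]
Since $\langle e+e^\perp,2e^\perp-e\rangle=1$, we find $|h/\lambda_1-1|\le0.15\sqrt5<1/2$. This proves the first claim.

Now start at $x=y=e(\theta^{(1)})$, where $d_1=0$. If $\|d_t\|\le1/10$, then $|\theta^{(t+1)}-\theta^{(t)}|\le2\lambda_1\lambda_2$. Step 3 multiplies the two blocks of $g(\cdot\,;\theta^{(t+1)})$ by $1-\lambda_1$ and $1-2\lambda_1$. For $\lambda_2\le1/50$ it follows that
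\[
\|d_{t+1}\|\le(1-\lambda_1)\big(\|d_t\|+2\sqrt5\,\lambda_1\lambda_2\big)\le\frac{(1-\lambda_1)(1+\lambda_1)}{10}\le\frac1{10}.
\]
By induction, $\|h_t\|\ge\lambda_1^{(t)}/2$ for all $t$. For the original schedule and large $T$, this gives $\min_t\|h_t\|^2\ge c_1^2/(4T)$.
\end{proof}

\section{Proof for Theorem \ref{th2}}\label{ap:th2}

\begin{proof}
(a) Apply Lemma~\ref{le3} to the functions of Lemma~\ref{le1}, with $b=0$. Let $\bar\lambda=\min\{1,1/(2N\Lambda)\}$. Since $\E\|\hat d_t\|^2\le\E\|d_t\|^2+\sigma^2$, Eq.~\eqref{eq:desc} becomes
\[
\mathcal E_T\le\tfrac12\mathcal E_T+\frac N{S_T}\big(4+CP_T+\Lambda\sigma^2W_T\big).
\]
This is Eq.~\eqref{eq:main}.

(b) We place two nodes half a period apart on one loop, in such a way that a negative contribution of either node is outweighed by the other.

\emph{The loop.} Use the coordinates of Lemma~\ref{le1} at $\Theta^\circ$. By Eq.~\eqref{eq:ratio}, there are $c_0$ and $s_1,s_2\in I(c_0)$ with $J(s_1,c_0)>\Gamma J(s_2,c_0)$. Move $s_1$ and $s_2$ slightly towards each other, keeping this inequality. Both coordinates of $z$ are strictly monotone in $s$, so the arc between $s_1$ and $s_2$ now lies in the interior of $Q$. By continuity, we can choose $\xi\in(0,1)$ and $\eta>0$ such that, for all $c,\tilde c\in[c_0-2\eta,c_0+2\eta]$,
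\begin{equation}\label{eq:gap}
(1-\xi)J(s_1,c)>\Gamma(1+\xi)J(s_2,\tilde c),
\end{equation}
and $z(s,c)\in Q$ for all $s$ between $s_1$ and $s_2$.

Let $s(\tau)$ be a smooth $2\pi$-periodic function with values between $s_1$ and $s_2$. Require it to equal $s_1$ when $\cos\tau\ge\xi/2$, and $s_2$ when $\cos\tau\le-\xi/2$. Set
\[
c(\tau)=c_0+\eta\big(\sin\tau-\tfrac\xi2\sin2\tau\big),\qquad\gamma(\tau)=z(s(\tau),c(\tau)).
\]
This is a $C^2$ loop in $Q$. Put $\omega_\Theta=\V_k(\gamma;\Theta)\cdot\gamma'$. By Lemma~\ref{le1}(a), with $x=\cos\tau$,
\[
\omega_{\Theta^\circ}(\tau)=J(s(\tau),c(\tau))\,c'(\tau),\qquad c'(\tau)=\eta\big(x+\xi(1-2x^2)\big).
\]

\emph{Positivity.} We claim that, for all $\tau$ and all $\mu_1,\mu_2\in[1,\Gamma]$,
\begin{equation}\label{eq:pos}
\mu_1\omega_{\Theta^\circ}(\tau)+\mu_2\omega_{\Theta^\circ}(\tau+\pi)>0 .
\end{equation}
If $|x|\le\xi/2$, both $c'(\tau)$ and $c'(\tau+\pi)$ are at least $\eta\xi(1-\xi^2)/2>0$, and the claim holds. If $x\ge\xi/2$, then $1-2x^2\ge-x$, so
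\[
c'(\tau)\ge\eta(1-\xi)x,\qquad c'(\tau+\pi)\ge-\eta(1+\xi)x .
\]
The left side of Eq.~\eqref{eq:pos} is then at least
\[
\eta x\big[(1-\xi)J(s_1,c(\tau))-\Gamma(1+\xi)J(s_2,c(\tau+\pi))\big],
\]
which is positive by Eq.~\eqref{eq:gap}. The case $x\le-\xi/2$ follows by exchanging the two terms.

By compactness, there are $m,r>0$ such that $\mu_1\omega_\Theta(\tau)+\mu_2\omega_\Theta(\tau+\pi)\ge m$ for all $\tau,\mu_1,\mu_2$ and all $\|\Theta-\Theta^\circ\|\le r$.

\emph{The losses.} For $\vartheta>0$, give two nodes of task $k$ the loss pairs $\gamma(\vartheta w)$ and $\gamma(\vartheta w+\pi)$. Give all other nodes constant losses in $Q$. Then $g^\mu(w;\Theta)\ge g_0:=\vartheta m/n$ for all $w$, all $\mu$, and all $\Theta$ in the ball.

The first and second derivatives of these losses are $O(\vartheta)$ and $O(\vartheta^2)$, so (A1) holds for small $\vartheta$. By Proposition~\ref{pr1} with $\rho'=O(\vartheta)$, the internal parameters move by $O(\vartheta\bar P)$ in total. Since $r$ does not depend on $\vartheta$, this is at most $r$ for small $\vartheta$.
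\end{proof}

\begin{proof}[Proof of Corollary~\ref{co}]
For the first schedule in (a), we have $S_T\ge\bar\lambda T/2$, $P_T\le c_2$, $\sigma=0$ and $\lambda_1^{(T)}=\bar\lambda/T$. The original schedule satisfies $\lambda_1^{(t)}\le\bar\lambda$ for large $T$. In both cases the rates follow from Theorems~\ref{th1}(a) and~\ref{th2}(a).

For (b), Eq.~\eqref{eq:thr} shows that $\Gamma^*=1$ if and only if $\partial_1\beta-\partial_2\alpha$ vanishes in the interior of $Q$, and hence on $Q$, for all heads and all $\Theta\in\K$. Apply Theorem~\ref{th2} with $\Gamma=1$. In the negative direction take constant validation losses, so that $\Theta^{(t)}=\Theta^\circ$ and (A3) holds. If $\beta=1-\alpha$, the condition reads $\partial_1\alpha+\partial_2\alpha=0$, that is, $\alpha$ is constant on the segments of $Q$ parallel to $(1,1)$.
\end{proof}

\section{Proof for Theorem \ref{th3}}\label{ap:th3}

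\begin{proof}
(a) Apply Lemma~\ref{le3} to the functions of Lemma~\ref{le2}, with $N=C/\epsilon$ and $b=\kappa_\Gamma+2\epsilon$, and use $\|\hat d_t\|\le2\Gamma\rho$. For the original schedule take $\epsilon=T^{-1/4}$.

(b) Choose $\Theta^\circ\in\K$ with $\sum_k\pi_k\kappa_k(\Theta^\circ)\ge\kappa_\Gamma-\epsilon/3$. For each task $k$ we construct a smooth periodic curve $\gamma_k$ in $Q$, of period $\ell_k$, with $\|\gamma_k'\|_\infty\le1$ and
\begin{equation}\label{eq:mean}
\frac1{\ell_k}\int_0^{\ell_k}f_k\ge\kappa_k(\Theta^\circ)-\frac\epsilon3 ,
\end{equation}
where $f_k=\min\{\omega_k,\Gamma\omega_k\}$ and $\omega_k=\V_k(\gamma_k;\Theta^\circ)\cdot\gamma_k'$.

If $\kappa_k(\Theta^\circ)=0$, take a constant curve. Otherwise take a loop within $\epsilon/6$ of the supremum in Eq.~\eqref{eq:kappa} and with a positive integral. Parametrize it by $\|\cdot\|_\infty$-arclength, and convolve it with a smooth probability kernel. The result stays in $Q$ and has speed at most $1$. As the kernel shrinks, the curves converge uniformly and their derivatives converge in $L^1$. So Eq.~\eqref{eq:mean} holds for a sufficiently narrow kernel.

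Let $n_k=\pi_kn$, and give the $j$-th node of task $k$ the loss pair $\gamma_k(\rho w+j\ell_k/n_k)$. Then (A1) holds for any $M\ge\rho^2\max_k\sup\|\gamma_k''\|_\infty$, a bound that does not depend on $n$. For all $\mu\in[1,\Gamma]^n$,
\[
g^\mu(w;\Theta^\circ)\ge\rho\sum_k\pi_k\,\frac1{n_k}\sum_{j=1}^{n_k}f_k\Big(\rho w+\frac{j\ell_k}{n_k}\Big).
\]
Each $f_k$ is continuous and periodic. For large $n$, its Riemann sum is therefore within $\epsilon/3$ of its mean, uniformly in $w$. Together with Eq.~\eqref{eq:mean}, this gives $g^\mu(w;\Theta^\circ)\ge\rho(\kappa_\Gamma-\epsilon)$.

Part (a) gives the upper bound in Eq.~\eqref{eq:floor}. For the lower bound, use the losses of (b) with constant validation losses and $\Theta^{(1)}=\Theta^\circ$. Then $\Theta^{(t)}=\Theta^\circ$, (A3) holds, and $\|d_t\|\ge\rho(\kappa_\Gamma-\epsilon)$ for all $t$. Letting $\epsilon\to0$ completes the proof.
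\end{proof}

\end{document}
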